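\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}


\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Row}{{\rm row}}
\newcommand{\Col}{{\rm col}}
\newcommand{\Diag}{{\rm Diag}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{On the norm of a sum of independent jointly exchangeable matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove a matrix Bernstein inequality without logarithmic factors for sums of any number of independent jointly exchangeable $n\times n$ matrices with zero diagonal. With high probability, the norm of the suitably centered sum on the orthogonal complement of the constant vectors is at most $1+o(1)$ times the sum of three quantities: the largest norm of a summand, and the largest row and column square functions. The error is uniform in the summands and in their number, and the constants are optimal. As a consequence, we determine the expected spectral norm, and all expected Schatten norms of order at least two, of an arbitrary sum of independent centered jointly exchangeable matrices, up to universal constants. We also give applications to matrices with independent exchangeable rows and to unions of randomly relabelled regular graphs.
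\end{abstract}

\section{Introduction}

For a real $n\times n$ matrix $M$ and a permutation $\sigma$ of $\{1,\dots,n\}$, put
$$\sigma(M):=(M_{\sigma(i)\sigma(j)})_{i,j=1}^n.$$
A random matrix is {\it jointly exchangeable} if no such relabelling changes its law. Equivalently, it is distributed as $\sigma(A)$, where $\sigma$ is uniform and independent of $A$.

Tikhomirov and Youssef \cite{TY1} showed that the norm of a jointly exchangeable matrix with zero diagonal is controlled by the norm of its top right corner. In \cite{TY2} they used this to bound the second eigenvalue of a dense random regular graph by a multiple of the Euclidean length of a row. Exchangeability alone cannot give a bound of the latter kind, since $\|\sigma(A)\|=\|A\|$. In this paper we show that it does give one for {\it sums of independent} jointly exchangeable matrices, once the norm of the largest summand is taken into account. Such sums include the permutation model of regular graphs, graphs and hypergraphs assembled from independently placed pieces, and sample covariance matrices of exchangeable vectors.

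Given $n\times n$ matrices $X_1,\dots,X_k$, set $R:=\max_s\|X_s\|$ and define vectors $\rho,\kappa\in\R^n$ and a number $v\geq0$ by
\begin{gather*}
\rho_i:=\Big(\sum_{s}\|\Row_i(X_s)\|_2^2\Big)^{1/2},\qquad
\kappa_i:=\Big(\sum_{s}\|\Col_i(X_s)\|_2^2\Big)^{1/2},\\
v^2:=\frac1n\sum_i\rho_i^2=\frac1n\sum_i\kappa_i^2.
\end{gather*}
We write $\rho y$ and $\kappa x$ for coordinatewise products, $\one$ for the vector of ones, and $\Pi$ for the orthogonal projection onto $\one^\perp$.

For general independent centered summands, the matrix Bernstein inequality \cite{Tropp} bounds the norm of the sum by a variance parameter times $\sqrt{\ln n}$ plus a multiple of $R\ln n$. The inequalities of Brailovskaya and van Handel \cite{BvH} (see also \cite{Tropp2}) give the exact leading term in many models, but need $R$ to be smaller than the variance parameter by a power of $\ln n$. Estimates free of logarithms are known for special summands. They include Seginer's theorem \cite{Seginer} for i.i.d.\ entries, the results of \cite{LvHY,Fang,Meller} for nonhomogeneous independent entries, and the sharp results of \cite{Friedman,BC,CGTvH} for uniform permutation matrices.

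Free probability suggests what should be true in our setting. Finitely many independent bounded jointly exchangeable matrices are asymptotically free over the diagonal in the sense of moments \cite{ACDGM}. For operators which have zero diagonal and are exactly free over the diagonal, Voiculescu's inequality \cite{Voiculescu}, in its amalgamated form (see \cite{JPX}), bounds the norm of the sum by $R+\|\rho\|_\infty+\|\kappa\|_\infty$. Convergence of moments does not control norms, and it says nothing when $k$ grows with $n$. Our first result is that the inequality nevertheless holds for the matrices, with the same constants and for every $k$. Throughout,
$$\eps_n:=\frac{(\ln\ln n)^2}{\ln n}.$$

\begin{theorem}\label{th: main}
There is a universal constant $C>0$ for which the following is true. Let $n\geq C$ and $k\geq1$, let $A_1,\dots,A_k$ be non-random real $n\times n$ matrices with zero diagonal, and let $\sigma_1,\dots,\sigma_k$ be independent uniform permutations. Put $X_s:=\sigma_s(A_s)$ and $S:=\sum_sX_s$. Then with probability at least $1-n^{-1/2}$ we have
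\begin{equation}\label{eq: global}
\|\Pi(S-\E S)\Pi\|\leq(1+C\eps_n)\big(R+\|\rho\|_\infty+\|\kappa\|_\infty\big)
\end{equation}
and, simultaneously for all unit vectors $x,y\in\one^\perp$,
\begin{equation}\label{eq: local}
|\la(S-\E S)x,y\ra|\leq(1+C\eps_n)\big(R+\|\rho y\|_2+\|\kappa x\|_2\big)+C\eps_nv.
\end{equation}
\end{theorem}

The matrices $A_s$ may be sparse or dense, and may have very different sizes. By conditioning, the theorem applies to any independent jointly exchangeable matrices with zero diagonal, with $\E S$ replaced by the average of all relabellings of $S$. Estimate \eqref{eq: global} is asymptotically attained for every positive value of the ratio $R/\|\rho\|_\infty$; see the end of Section~3. Estimate \eqref{eq: local} shows that long rows and columns affect only the vectors which put mass on them, in the spirit of the regularization theorems \cite{FO,LLV} for graphs with independent edges.

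Invariance under a doubly transitive group would not suffice. If $n$ is prime and $k$ copies of the adjacency matrix of the $n$-cycle are relabelled by affine maps of $\mathbb Z_n$, then their sum is a circulant. For fixed $k$, its norm on $\one^\perp$ tends to $2k$ by Dirichlet's approximation theorem, while $R+\|\rho\|_\infty+\|\kappa\|_\infty=2+2\sqrt{2k}$.

Here are two consequences. The first is a version of Seginer's bound with the asymptotically best constant. It needs neither moment assumptions nor independence within the rows.

\begin{cor}\label{cor: rows}
Let $n\geq C$ and let $M$ be a random $k\times n$ matrix whose rows are independent exchangeable vectors. Then with probability at least $1-n^{-1/2}$,
$$\|M\Pi\|\leq(1+C\eps_n)\Big(\max_s\|\Row_s(M)\|_2+\max_i\|\Col_i(M)\|_2\Big).$$
\end{cor}

For a regular multigraph $G$, let $\lambda(G)$ be the norm of its adjacency matrix on $\one^\perp$.

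\begin{cor}\label{cor: graphs}
Let $n\geq C$ and let $G_1,\dots,G_k$ be simple regular graphs on $n$ vertices whose degrees add up to $d\leq n$. Let $G$ be the multigraph obtained by superimposing independent uniform relabellings of these graphs. Then with probability at least $1-n^{-1/2}$,
$$\lambda(G)\leq(1+C\eps_n)\big(\max_s\lambda(G_s)+2\sqrt d\,\big).$$
\end{cor}

If we give up the sharp constants, the restrictions on the diagonal and on the test vectors can be removed, and the estimate becomes two-sided. Let $\|\cdot\|_{S_p}$ be the Schatten norm, so that $\|\cdot\|_{S_\infty}=\|\cdot\|$, and set
$$N_p(M):=\Big(\sum_i\|\Row_i(M)\|_2^p\Big)^{1/p}+\Big(\sum_i\|\Col_i(M)\|_2^p\Big)^{1/p}+\frac{\|M\one\|_2+\|M^t\one\|_2}{\sqrt n},$$
with the usual modification for $p=\infty$.

\begin{theorem}\label{th: main2}
There are universal constants $c,C>0$ for which the following is true. Let $n,k\geq1$ and $2\leq p\leq\infty$. Let $X_1,\dots,X_k$ be independent jointly exchangeable real $n\times n$ random matrices with $\E X_s=0$, and put
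$$S:=\sum_sX_s,\qquad Q_p:=\E\Big(\sum_s\|X_s\|_{S_p}^p\Big)^{1/p}+\E N_p(S).$$
Then $c\,Q_p\leq\E\|S\|_{S_p}\leq C\,Q_p$.
\end{theorem}

For $p=\infty$, this says that the expected norm of $S$ can be large for only three reasons: a large summand, a long row or column, or large row or column sums. For finite $p$, the theorem is a random matrix counterpart of the free Rosenthal inequality of Junge, Parcet and Xu \cite{JPX}, and an exchangeable counterpart of the Schatten norm estimates of Lata\l a, van Handel and Youssef \cite{LvHY}.

The proof of Theorem~\ref{th: main} starts from the idea of \cite{TY1}: a random compression retains the norm, and the compressed matrix is easier to handle. We replace the corner by the space of vectors which sum to zero on each block of a partition into sets of polylogarithmic size. This loses only a factor $1+o(1)$, and permutations inside the blocks act on this space as independent operators with mean zero. We then estimate the sum as an operator on functions of low degree in these permutations. For independent entries, this way of bounding moments was used by Fang \cite{Fang} and Meller \cite{Meller} to obtain estimates up to constant factors. To keep the exact constants, we combine it with an orientation of the graph of large entries. The exclusion of tangles from that graph goes back to Friedman \cite{Friedman}; see also \cite{MOP}, where a fixed graph without tangles is randomized by signs.

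Section~2 contains notation and some auxiliary facts. Theorem~\ref{th: main} and its corollaries are proved in Section~3, and Theorem~\ref{th: main2} in Section~4.

\section{Preliminaries}

We write $[n]:=\{1,\dots,n\}$ and $J:=\one\one^t$. The diagonal part of a matrix $M$ is $\Diag(M)$, and $\|M\|_{HS}:=\|M\|_{S_2}$. For $K\subset[n]$, the vector $1_Kx$ agrees with $x$ on $K$ and vanishes elsewhere. For a random vector $f$, put $\|f\|_{L^p}:=(\E\|f\|_2^p)^{1/p}$. The subgraph of $\Gamma$ induced on a set $T$ is $\Gamma[T]$. The letters $c,C,C',C_1,\dots$ stand for positive universal constants; those without a subscript may change from line to line.

Let $\Gamma_1,\dots,\Gamma_k$ be simple graphs on a common vertex set. An {\it $r$-tangle} is a family of forests $F_s\subset\Gamma_s$, some possibly empty, whose union as a multigraph has $u$ vertices and $u+1$ edges for some $u\leq4r+1$. The individual graphs $\Gamma_s$ may have many short cycles even when there is no tangle. The next lemma says that in the absence of tangles they have almost disjoint vertex covers. The second half of its proof is the standard region growing argument (see \cite{LR}).

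\begin{lemma}\label{l: cover}
Let $\Gamma_1,\dots,\Gamma_k$ be graphs on a finite set $T$ with no $r$-tangle, where $r\geq1$. Let $\eps>0$ satisfy $(1+\eps)^r\geq|T|$, and let $(w_i)_{i\in T}$ be nonnegative weights. Then there are sets $K_s\subset T$ such that $K_s$ meets every edge of $\Gamma_s$ and contains no isolated vertex of $\Gamma_s$, and the multiplicities $n_i:=|\{s:i\in K_s\}|$ satisfy
$$n_i\leq|T|,\qquad\sum_{i\in T}(n_i-1)_+w_i\leq\eps\sum_{i\in T}w_i.$$
\end{lemma}
\begin{proof}
Let $\Gamma$ be the union of the graphs. First consider a set $B$ such that $\Gamma[B]$ has a rooted spanning tree of depth at most $r$. Assign each edge of the tree to one graph $\Gamma_s$ containing it. For each $s$, extend the assigned edges to a maximal forest $F_s$ in $\Gamma_s[B]$. At most one edge is added in total, since two added edges together with the tree paths from their endpoints to the root would form an $r$-tangle.

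The multigraph $\bigcup_sF_s$ is thus a tree with at most one extra edge, so it can be oriented with all in-degrees at most one. The sets of heads of the edges of $F_s$, $s\leq k$, are then disjoint. The set of heads of $F_s$ contains all but one of the vertices of each component of $\Gamma_s[B]$, and hence meets every edge of $\Gamma_s[B]$.

Now start with $T':=T$ and empty sets $K_s$, and repeat the following step until $T'$ is empty. Take a vertex of largest weight in $T'$, and let $B_j$ be the ball of radius $j$ around it in $\Gamma[T']$. As $w(B_r)\leq|T|\,w(B_0)$, there is $j<r$ with $w(B_{j+1})\leq(1+\eps)w(B_j)$. Apply the above construction to $B_{j+1}$, add the heads of $F_s$ to $K_s$, and delete $B_j$ from $T'$.

Each edge is covered at the first step in which one of its endpoints is deleted. There are at most $|T|$ steps, so $n_i\leq|T|$. Finally, $(n_i-1)_+$ is at most the number of steps in which $i\in B_{j+1}\setminus B_j$. Since $w(B_{j+1}\setminus B_j)\leq\eps w(B_j)$ and the deleted sets partition $T$, the last assertion follows.
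\end{proof}

Given a partition of $[n]$ into blocks, we call a vector {\it balanced} if its coordinates sum to zero on every block. The following observation takes the place of the corner lemma of \cite{TY1}.

\begin{lemma}\label{l: partition}
Take a partition of $[n]$ into blocks of size at least $m\geq2$ and apply a uniform random permutation to it. Let $P$ be the orthogonal projection onto the balanced vectors of the resulting partition. Then $\E\|x-Px\|_2^2\leq\|x\|_2^2/m$ for every $x\in\one^\perp$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the permutation. As $x\perp\one$, we have $\E x_{\sigma(i)}x_{\sigma(j)}\leq0$ for $i\neq j$. Summing over the at most $n/m$ blocks $b$, we get
$$\E\|x-Px\|_2^2=\sum_b\frac1{|b|}\E\Big(\sum_{i\in b}x_{\sigma(i)}\Big)^2\leq\sum_b\frac{\|x\|_2^2}{n}\leq\frac{\|x\|_2^2}{m}.\qedhere$$
\end{proof}

We also recall some classical inequalities. If $\Sigma$ is a sum of independent variables with values in $[0,1]$ and $\E\Sigma\leq1$, then $\E e^\Sigma\leq e^{e-1}$, and so for $n\geq3$,
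\begin{equation}\label{eq: chernoff}
\Prob\{\Sigma>7\ln n\}\leq n^{-5}.
\end{equation}
The next lemma collects the symmetrization, Kahane and Hoffmann-J{\o}rgensen inequalities \cite[Lemma~6.3, Theorem~4.7, Proposition~6.8]{LT}.

\begin{lemma}\label{l: classical}
Let $Z_s$ be finitely many independent integrable random vectors in a finite-dimensional normed space, let $z_s$ be non-random vectors, and let $\zeta_s$ be independent uniform signs, independent of the $Z_s$.
\begin{enumerate}
\item[(a)] If $\E Z_s=0$ for all $s$, then $\frac12\E\|\sum\zeta_sZ_s\|\leq\E\|\sum Z_s\|\leq2\E\|\sum\zeta_sZ_s\|$.
\item[(b)] $(\E\|\sum\zeta_sz_s\|^2)^{1/2}\leq C\,\E\|\sum\zeta_sz_s\|$.
\item[(c)] If the $Z_s$ are symmetric and $\Prob\{\|\sum Z_s\|>\tau\}\leq1/24$, then $\E\|\sum Z_s\|\leq6\tau+6\E\max_s\|Z_s\|$.
\end{enumerate}
\end{lemma}

\section{Proof of Theorem~\ref{th: main}}

By homogeneity we may assume that $\max(R,v)=1$; both $R$ and $v$ are non-random. We assume throughout that $n$ is larger than a universal constant, and set
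\begin{gather*}
\ell:=\lceil\ln n\rceil,\quad q:=\ell^3,\quad m:=\ell^5,\quad N:=2mq,\quad\eta:=\ell^{-50},\quad\theta:=\ell^{-100},\\
\Delta:=4\theta^{-2},\qquad r:=\Big\lfloor\frac{\ln n}{10^4\ln\ell}\Big\rfloor,\qquad\eps:=\frac{20\ln\ell}{r}.
\end{gather*}
Then $1/\ell\leq\eps\leq C\eps_n$ and $(1+\eps)^r\geq N$.

Fix a partition of $[n]$ into blocks with sizes between $m$ and $2m$. Let $W$ be the space of balanced vectors and $P$ the orthogonal projection onto $W$. We generate the summands in two stages. First let $B_s:=\sigma_s(A_s)$. Then, for each $s$ and each block $b$, take an independent uniform permutation matrix $U_{s,b}$ on $b$, and put
$$U_s:=\bigoplus_bU_{s,b},\qquad X_s:=U_sB_sU_s^t.$$
The family $(X_s)$ has the law required in the theorem. Write $\omega_b:=(U_{s,b})_{s\leq k}$ and $\omega:=(\omega_b)_b$. The mean of $S$ has the form $\mu(J-I)$ for a number $\mu$, and we put $\bar S:=S-\mu(J-I)$.

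Next we separate the large entries from the small ones. Let $M_s^1:=X_s$, and let $M_s^2$ and $M_s^3$ be the off-diagonal parts of $X_s^tX_s$ and $X_sX_s^t$, respectively (the superscripts are labels). For $\alpha\in\{1,2,3\}$, all rows and columns of $M_s^\alpha$ have length at most one, and $\sum_s\|M_s^\alpha\|_{HS}^2\leq n$. Let $\Gamma_s$ be the graph on $[n]$ in which $i$ and $j$ are adjacent if $|M_s^\alpha(i,j)|>\theta$ or $|M_s^\alpha(j,i)|>\theta$ for some $\alpha$. Denoting by $a_s$ the non-random number of ordered pairs adjacent in $\Gamma_s$, we have
\begin{equation}\label{eq: degrees}
\text{all degrees in $\Gamma_s$ are at most }\Delta,\qquad\sum_sa_s\leq\Delta n.
\end{equation}
Let $\Lambda_s^\alpha$ be obtained from $M_s^\alpha$ by replacing the entries on the edges of $\Gamma_s$ with zeros, and define
$$\mu_\alpha:=\E\sum_s\Lambda_s^\alpha(1,2),\qquad\xi:=\max_\alpha\max_{i\neq j}\Big|\sum_s\Lambda_s^\alpha(i,j)-\mu_\alpha\Big|.$$
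By \eqref{eq: degrees}, $\mu_\alpha$ differs from $\E\sum_sM_s^\alpha(1,2)$ by at most $\Delta/(n-1)$. Also,
$$\E\sum_sM_s^2(1,2)=\sum_s\frac{\|A_s\one\|_2^2-\|A_s\|_{HS}^2}{n(n-1)}\geq-\frac1{n-1},$$
and the same bound holds for $\alpha=3$. Finally, every entry of $\bar S$ is at most $\xi+|\mu-\mu_1|+\Delta n$ in absolute value. Therefore
\begin{equation}\label{eq: means}
|\mu-\mu_1|\leq\eta,\qquad\mu_2,\mu_3\geq-\eta,\qquad\|\bar S\|\leq n^3(1+\xi).
\end{equation}

The first stage is used only through the following lemma.

\begin{lemma}\label{l: good}
With probability at least $1-n^{-3/4}$, the matrices $(B_s)$ are such that {\rm(i)--(iii)} hold for every value of $\omega$, and {\rm(iv)} holds.
\begin{enumerate}
\item[(i)] The graphs $\Gamma_1,\dots,\Gamma_k$ have no $r$-tangle.
\item[(ii)] For any blocks $b,b'$, possibly equal, there are at most four pairs $(s,i)$ such that $i\in b$ and $i$ has a $\Gamma_s$-neighbor in $b'$.
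\item[(iii)] For any $\alpha$ and any blocks $b,b'$, we have $\sum_s\sum_{i\in b,\,j\in b'}\Lambda_s^\alpha(i,j)^2\leq\eta^2$.
\item[(iv)] $\E_\omega\big(\exp(\ell^4\xi)\,1_{\{\xi>\eta\}}\big)\leq\exp(-\ell^{40})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma_s^0$ be the graph $\Gamma_s$ corresponding to $U_s=I$. Let $F$ be a forest with vertices in $[n]$, with no isolated vertices and with $1\leq t\leq n/4$ edges. Order its vertices so that the first two are adjacent and each later one has at most one earlier neighbor. Exposing the values of $\sigma_s$ in this order and using \eqref{eq: degrees}, we get
$$\sum_s\Prob\{F\subset\Gamma_s^0\}\leq\sum_s\frac{a_s}{n(n-1)}\Big(\frac{2\Delta}n\Big)^{t-1}\leq\Big(\frac{2\Delta}n\Big)^t.$$
The forest $F$ has at most $(2m)^{2t}$ images under permutations which preserve each block. By independence, for any such forests $F_1,\dots,F_h$ with $t\leq n/4$ edges in total,
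\begin{equation}\label{eq: forests}
\Prob\big\{\exists\,\omega\ \exists\text{ distinct }s_1,\dots,s_h:\ F_j\subset\Gamma_{s_j}\text{ for all }j\big\}\leq\Big(\frac{8m^2\Delta}n\Big)^t.
\end{equation}

To specify a tangle on $u$ vertices up to the indices of its forests, we choose the vertices, the $u+1$ edges, and a partition of the edges. Thus (i) fails with probability at most
$$\sum_{u\leq4r+1}n^u(u+1)^{3(u+1)}\Big(\frac{8m^2\Delta}n\Big)^{u+1}\leq\frac{(4r+1)\,\ell^{214(4r+2)}}{n}\leq n^{-0.9}.$$
If (ii) fails for $b,b'$, then maximal forests of the graphs $\Gamma_s[b\cup b']$ have at least three edges in total. By \eqref{eq: forests}, this happens for some $b,b'$ with probability at most $5n^2(4m)^6(8m^2\Delta/n)^3\leq n^{-0.9}$.

For $i\neq j$, the variables $\Lambda_s^\alpha(i,j)$, $s\leq k$, are independent and bounded by $\theta$, and their second moments add up to at most $1/(n-1)\leq\theta^2$. By \eqref{eq: chernoff}, with probability at least $1-3n^{-3}$ we have $\sum_s\Lambda_s^\alpha(i,j)^2\leq7\ell\theta^2$ for all $\alpha,i,j$. The sums in (iii) do not depend on $\omega$, and $28m^2\ell\theta^2\leq\eta^2$. This proves (iii).

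Bernstein's inequality gives $\Prob\{\xi>u\}\leq6n^2\exp(-u/(2\theta))$ for all $u\geq\eta$. Integrating, we find $\E(\exp(\ell^4\xi)1_{\{\xi>\eta\}})\leq\exp(-\ell^{50}/3)$. By Markov's inequality, (iv) fails with probability at most $1/n$.
\end{proof}

In the next two lemmas, we fix matrices $(B_s)$ satisfying (i)--(iv), and all expectations are taken over $\omega$. The numbers $\mu$ and $\mu_\alpha$ keep their previous values.

Let $f=f(\omega)$ be a random vector in $\R^n$, and denote by $f_b$ its restriction to a block $b$. We say that $f$ has {\it order at most $j$} if each $f_b$ is a sum of functions which depend only on $\omega_b$ and at most $j-1$ of the other variables $\omega_{b'}$. The following estimate is the main step of the proof.

\begin{lemma}\label{l: key}
Let $f,g$ be $W$-valued random vectors of order at most $q$ with $\|f\|_{L^2}=\|g\|_{L^2}=1$ and $\|f\|_{L^4},\|g\|_{L^4}\leq\exp(\ell^{10})$. Then
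$$|\E\la\bar Sf,g\ra|\leq(1+C_1\eps)\big(R+C_1\eps+\|\kappa f\|_{L^2}+\|\rho g\|_{L^2}\big).$$
\end{lemma}
\begin{proof}
{\it Step 1: orthogonal decompositions.}
Let $\E_b$ be the expectation over $\omega_b$. For a set $G$ of blocks, let
$$D_G:=\prod_{b\in G}(I-\E_b)\prod_{b\notin G}\E_b.$$
These are the mutually orthogonal projections of the Hoeffding decomposition, and they add up to the identity. Let $T=T(G)\subset[n]$ be the union of the blocks in $G$. Define a $W$-valued random vector $f_G$ supported on $T$ by
$$(f_G)_b:=(D_G+D_{G\setminus\{b\}})f_b,\qquad b\in G.$$
The maps $f\mapsto f_G$ are again mutually orthogonal projections adding up to the identity. By the assumption on the order, $f_G=0$ for $|G|>q$.

For each $s$, define an orthogonal projection $\Phi_s$ on the space of $W$-valued random vectors by
$$(\Phi_sf)_b:=U_{s,b}\,\E_b\big(U_{s,b}^tf_b\big).$$
The operator $D_G+D_{G\setminus\{b\}}$ does not act on the variable $\omega_b$, so $\Phi_s$ commutes with $f\mapsto f_G$. The vector $\E_b(U_{s,b}^tf_b)$ has zero sum and does not depend on $\omega_b$. A uniform permutation of a vector with zero sum has mean zero. Hence, on each block, the ranges of $\Phi_1,\dots,\Phi_k$ are mutually orthogonal.

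Put $f^{s,G}:=U_sD_G(U_s^tf)$. The definitions give
\begin{equation}\label{eq: fsG}
(f^{s,G})_b=\begin{cases}(f_G-\Phi_sf_G)_b,&b\in G,\\(\Phi_sf_{G\cup\{b\}})_b,&b\notin G.\end{cases}
\end{equation}
We use the same notation for $g$. If $Y=U_sY^0U_s^t$ for a non-random matrix $Y^0$, then, since $Y^0$ commutes with every $D_G$,
\begin{equation}\label{eq: parseval}
\E\la Yf,g\ra=\sum_G\E\la Yf^{s,G},g^{s,G}\ra.
\end{equation}
Only sets with $|G|\leq q$ contribute, and all sums below are over such sets. In particular, $|T|\leq N$.

Let $f_G^0:=f_G-\sum_s\Phi_sf_G$, and define $g_G^0$ likewise. For each $G$ and each $\omega$, property (i) allows us to apply Lemma~\ref{l: cover} to the graphs $\Gamma_s[T]$ with the weights $w_i:=f_G^0(i)^2+g_G^0(i)^2$. With the resulting sets $K_s=K_s(G,\omega)$, split
$$f^{s,G}=\hat f^{s,G}+\check f^{s,G},\qquad\hat f^{s,G}:=1_{T\setminus K_s}f^{s,G},$$
and split $g^{s,G}$ in the same way.

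\medskip
{\it Step 2: the vectors $\check f^{s,G}$.}
We claim that
\begin{equation}\label{eq: children}
\sum_{s,G}\|\check f^{s,G}\|_{L^2}^2\leq1+C\eps,
\end{equation}
and that the same holds for $g$. By \eqref{eq: fsG}, the coordinates outside $T$ contribute exactly $\varphi:=\sum_s\|\Phi_sf\|_{L^2}^2\leq1$. On $K_s$ we have
$$f^{s,G}=f_G^0+z^{s,G},\qquad z^{s,G}:=\sum_{s'\neq s}\Phi_{s'}f_G.$$
Since $\sum_G\|f_G^0\|_{L^2}^2=1-\varphi$ and $\sum_G\|g_G^0\|_{L^2}^2\leq1$, Lemma~\ref{l: cover} yields
$$\sum_{s,G}\|1_{K_s}f_G^0\|_{L^2}^2\leq1-\varphi+2\eps.$$

Let $O_s\supset K_s$ be the set of non-isolated vertices of $\Gamma_s[T]$. For $b\in G$, the set $O_s\cap b$ is the image of a non-random subset of $b$ under the permutation $U_{s,b}$. By (ii), $\sum_s|O_s\cap b|\leq4q$. On the other hand, $(z^{s,G})_b$ does not depend on $U_{s,b}$, and its $L^2$-norm is at most that of $(f_G)_b$. Hence
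$$\sum_{s,G}\|1_{K_s}z^{s,G}\|_{L^2}^2\leq\sum_G\sum_{b\in G}\sum_s\frac{|O_s\cap b|}{|b|}\,\|(f_G)_b\|_{L^2}^2\leq\frac{4q}m=\frac4{\ell^2}.$$
The left side of \eqref{eq: children} is therefore at most $\varphi+(\sqrt{1-\varphi+2\eps}+2/\ell)^2\leq1+C\eps$.

\medskip
{\it Step 3: the vectors $\hat f^{s,G}$.}
We claim that for each $\alpha$ and any $h,h'\in\{f,g\}$,
\begin{equation}\label{eq: parents}
\Big|\sum_{s,G}\E\la M_s^\alpha\hat h^{s,G},\hat h'^{\,s,G}\ra+\mu_\alpha\E\la h,h'\ra\Big|\leq\ell^{-2}.
\end{equation}
The set $T\setminus K_s$ spans no edge of $\Gamma_s$, so we may replace $M_s^\alpha$ by $\Lambda_s^\alpha$. By \eqref{eq: fsG},
$$\hat h^{s,G}=h_G-d^{s,G},\qquad d^{s,G}:=1_{K_s}h_G+1_{T\setminus K_s}\Phi_sh_G.$$
The multiplicities in Lemma~\ref{l: cover} are at most $N$, so $\sum_s\|d^{s,G}\|_{L^2}^2\leq(N+1)\|h_G\|_{L^2}^2$. Write $\hat h'^{\,s,G}=h'_G-d'^{\,s,G}$ similarly. By (iii), the squared Hilbert--Schmidt norms of the $T\times T$ submatrices of $\Lambda_1^\alpha,\dots,\Lambda_k^\alpha$ add up to at most $q^2\eta^2$. Expand the inner products and apply the Cauchy--Schwarz inequality. The terms containing $d^{s,G}$ or $d'^{\,s,G}$ contribute at most
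$$3q\eta(N+1)\sum_G\|h_G\|_{L^2}\|h'_G\|_{L^2}\leq3q\eta(N+1).$$

What remains is $\sum_G\E\la(\sum_s\Lambda_s^\alpha)h_G,h'_G\ra$. The entries of $\sum_s\Lambda_s^\alpha-\mu_\alpha(J-I)$ are bounded by $\xi$, and $Jh_G=0$. Thus this sum differs from $-\mu_\alpha\E\la h,h'\ra$ by at most
$$N\sum_G\E\big(\xi\|h_G\|_2\|h'_G\|_2\big)\leq N\eta+N\|\xi1_{\{\xi>\eta\}}\|_{L^2}\sum_G\|h_G\|_{L^4}\|h'_G\|_{L^4}.$$
There are at most $n^q$ sets $G$, and $\|h_G\|_{L^4}\leq q2^q\|h\|_{L^4}$. By (iv), the last term is at most $Nn^qq^24^q\exp(2\ell^{10}-\ell^{40}/2)\leq\eta$. Since $qN\eta=2\ell^{-39}$, this proves \eqref{eq: parents}.

Now write $X_s^tX_s=V_s+M_s^2$ with $V_s:=\Diag(X_s^tX_s)$. The matrix $V_s$ is diagonal and nonnegative, and \eqref{eq: parseval} applies to it with $g=f$. Therefore
$$\sum_{s,G}\E\la V_s\hat f^{s,G},\hat f^{s,G}\ra\leq\sum_s\E\la V_sf,f\ra=\|\kappa f\|_{L^2}^2.$$
We combine this with \eqref{eq: parents} and \eqref{eq: means}, and argue in the same way for $X_sX_s^t$. This gives
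\begin{equation}\label{eq: variance}
\begin{split}
\sum_{s,G}\|X_s\hat f^{s,G}\|_{L^2}^2&\leq\|\kappa f\|_{L^2}^2+2\ell^{-2},\\
\sum_{s,G}\|X_s^t\hat g^{s,G}\|_{L^2}^2&\leq\|\rho g\|_{L^2}^2+2\ell^{-2}.
\end{split}
\end{equation}

\medskip
{\it Step 4: conclusion.}
As $Jf=0$, identity \eqref{eq: parseval} shows that
\begin{align*}
\E\la\bar Sf,g\ra={}&\sum_{s,G}\E\la X_s\check f^{s,G},\check g^{s,G}\ra
+\sum_{s,G}\E\la X_s\hat f^{s,G},\check g^{s,G}\ra
+\sum_{s,G}\E\la\check f^{s,G},X_s^t\hat g^{s,G}\ra\\
&+\Big(\sum_{s,G}\E\la X_s\hat f^{s,G},\hat g^{s,G}\ra+\mu\E\la f,g\ra\Big).
\end{align*}
We bound the four terms in absolute value. By \eqref{eq: children}, the first is at most $(1+C\eps)R$. By \eqref{eq: children} and \eqref{eq: variance}, the second and third are at most $(1+C\eps)(\|\kappa f\|_{L^2}+2/\ell)$ and $(1+C\eps)(\|\rho g\|_{L^2}+2/\ell)$. By \eqref{eq: parents} and \eqref{eq: means}, the last is at most $\ell^{-2}+\eta$.
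\end{proof}

The moment method turns this averaged estimate into one which holds for all balanced vectors at once.

\begin{lemma}\label{l: balanced}
With probability at least $1-1/n$ over $\omega$, all $x,y\in W$ with $\|x\|_2,\|y\|_2\leq1$ satisfy
\begin{equation}\label{eq: balanced}
|\la\bar Sx,y\ra|\leq(1+C_2\eps)\big(R+\|\kappa x\|_2+\|\rho y\|_2\big)+C_2\eps.
\end{equation}
\end{lemma}
\begin{proof}
Put $R':=R+C_1\eps$ and fix $\tau_1,\tau_2\in[\eps,n]$. Viewing $\rho$ and $\kappa$ as diagonal matrices, define operators on $W$ by
\begin{gather*}
H_1:=P\big((R'+\tau_2)I+\kappa^2/\tau_1\big)P,\qquad H_2:=P\big((R'+\tau_1)I+\rho^2/\tau_2\big)P,\\
Z:=(1+C_1\eps)^{-1}H_2^{-1/2}P\bar SPH_1^{-1/2}.
\end{gather*}
The eigenvalues of $H_1$ and $H_2$ lie in $[n^{-1},n^2]$. Both operators are block diagonal, and their parts on a block $b$ depend only on $\omega_b$. Hence $H_1^{-1/2}$ and $H_2^{-1/2}$ do not increase the order of a random vector. The part of $Z$ between blocks $b$ and $b'$ depends only on $\omega_b$ and $\omega_{b'}$, so $Z$ and $Z^t$ increase the order by at most one.

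For $W$-valued $f$ and $g$, the Cauchy--Schwarz inequality in $\R^3$ gives
$$R'\|f\|_{L^2}\|g\|_{L^2}+\|\kappa f\|_{L^2}\|g\|_{L^2}+\|f\|_{L^2}\|\rho g\|_{L^2}\leq\|H_1^{1/2}f\|_{L^2}\|H_2^{1/2}g\|_{L^2}.$$
It follows from Lemma~\ref{l: key} that
\begin{equation}\label{eq: contraction}
|\E\la Zf,g\ra|\leq\|f\|_{L^2}\|g\|_{L^2}
\end{equation}
whenever $f$ and $g$ are $W$-valued, have order at most $q$, and have $L^4$-norms at most $\exp(2\ell^5)$ times their $L^2$-norms.

Let $f_0$ be a non-random unit vector in $W$. Put $f_{j+1}:=Zf_j$ for even $j$ and $f_{j+1}:=Z^tf_j$ for odd $j$, so that $f_j$ has order at most $j+1$. By \eqref{eq: means} we have $\|Z\|\leq n^4(1+\xi)$, and by (iv) we have $\E(1+\xi)^{4q}\leq3$. Consequently, $\|f_j\|_{L^4}\leq\exp(\ell^5)$ for $j\leq q$.

We claim that $\|f_{q-1}\|_{L^2}\leq1$. Otherwise $\|f_j\|_{L^2}\leq1<\|f_{j+1}\|_{L^2}$ for some $j\leq q-2$. Then
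$$1<\|f_{j+1}\|_{L^2}^2=\E\la f_j,f_{j+2}\ra\leq\exp(\ell^5)\|f_j\|_{L^2},$$
so \eqref{eq: contraction} applies to $f_j$ and $f_{j+1}$. It gives $\|f_{j+1}\|_{L^2}\leq\|f_j\|_{L^2}$, a contradiction.

Letting $f_0$ run through an orthonormal basis of $W$, we obtain $\E\,{\rm tr}(Z^tZ)^{q-1}\leq n$. Hence
$$\Prob\{\|Z\|>1+\eps\}\leq n(1+\eps)^{-2(q-1)}\leq n\exp(-\ell^2/2).$$
With probability at least $1-1/n$, we thus have $\|Z\|\leq1+\eps$ for all $\tau_1,\tau_2\in[\eps,n]$ which are integer multiples of $\eps$. On this event, let $x,y\in W$ be unit vectors. As $\|\kappa x\|_2,\|\rho y\|_2\leq\sqrt n$, we can choose such $\tau_1,\tau_2$ with $0\leq\tau_1-\|\kappa x\|_2\leq\eps$ and $0\leq\tau_2-\|\rho y\|_2\leq\eps$. Both $\la H_1x,x\ra$ and $\la H_2y,y\ra$ are then at most $R'+\tau_1+\tau_2$, and so
$$|\la\bar Sx,y\ra|\leq(1+\eps)(1+C_1\eps)(R'+\tau_1+\tau_2).$$
This proves \eqref{eq: balanced} for unit vectors, and the general case follows by scaling.
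\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: main}]
We return to the unconditional law of $(X_s)$. By Lemmas~\ref{l: good} and~\ref{l: balanced}, with probability at least $1-2n^{-3/4}$ estimate \eqref{eq: balanced} holds on the unit ball of $W$. This law does not depend on the partition. The same probability bound is therefore valid if we move the partition by a uniform permutation independent of $(X_s)$, as we do from now on.

For $x,y$ in the unit ball of $\one^\perp$, put
$$\beta(x,y):=|\la\bar Sx,y\ra|-(1+C_2\eps)\big(R+\|\kappa x\|_2+\|\rho y\|_2\big),$$
and let $\delta$ be the maximum of $\beta$. Consider the event
$$\mathcal E:=\big\{\delta>2C_2\eps\ \text{ and }\ \|\rho\|_\infty^2,\|\kappa\|_\infty^2\leq7\ell\big\},$$
which is determined by $(X_s)$. Fix a realization in $\mathcal E$ and a maximizing pair $x,y$. We have $\|\Pi\bar S\Pi\|\leq\delta+C\sqrt\ell$, so $\beta$ is Lipschitz in each variable with constant $\delta+C'\sqrt\ell$. By Lemma~\ref{l: partition}, with probability at least $1/2$ over the partition, both $\|x-Px\|_2$ and $\|y-Py\|_2$ are at most $2/\sqrt m$. In that case
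$$\beta(Px,Py)\geq\delta-\frac{4(\delta+C'\sqrt\ell)}{\sqrt m}>C_2\eps,$$
and \eqref{eq: balanced} fails. Hence $\Prob(\mathcal E)\leq4n^{-3/4}$.

Each $\rho_i^2$ and each $\kappa_i^2$ is a sum of independent variables in $[0,1]$ and has mean $v^2\leq1$. By \eqref{eq: chernoff},
$$\Prob\{\delta>2C_2\eps\}\leq4n^{-3/4}+2n^{-4}\leq n^{-1/2}.$$
Since $1=\max(R,v)\leq R+v$, this proves \eqref{eq: local}. Estimate \eqref{eq: global} follows because $v\leq\|\rho\|_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: rows}]
Condition on the multiset of entries of each row. The rows $z_1,\dots,z_k$ become independent uniform rearrangements of non-random vectors. Let $a$ and $a'$ be the largest lengths of a row and of a column of $M$. Apply Theorem~\ref{th: main} to $X_s:=z_sz_s^t-\Diag(z_sz_s^t)$. Here $R\leq a^2$ and $\rho_i=\kappa_i\leq aa'$. Moreover, $\E S=\mu(J-I)$, where
$$\mu=\frac{\|M\one\|_2^2-\|M\|_{HS}^2}{n(n-1)}\geq-\frac{a'^2}{n-1}.$$
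When \eqref{eq: global} holds, every unit vector $x\perp\one$ satisfies
\begin{align*}
\|Mx\|_2^2&=\la(S-\E S)x,x\ra-\mu+\la\Diag(M^tM)x,x\ra\\
&\leq(1+C\eps_n)(a^2+2aa'+a'^2).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: graphs}]
Let $d_s$ be the degree of $G_s$, and let $A_s$ be its adjacency matrix minus $\frac{d_s}{n-1}(J-I)$. Then $\E S=0$, $R\leq\max_s\lambda(G_s)+d/(n-1)$ and $\rho_i=\kappa_i\leq\sqrt d$. Also, $\lambda(G)\leq\|\Pi S\Pi\|+d/(n-1)$. Since $d/(n-1)\leq\eps_n\sqrt d$, the claim follows from \eqref{eq: global}.
\end{proof}

To see that \eqref{eq: global} is sharp, let $M$ in the proof of Corollary~\ref{cor: rows} consist of independent uniform signs, and let $k/n\to\gamma\in(0,\infty)$. Then $R=n-1$, $\rho_i=\kappa_i=\sqrt{k(n-1)}$ and $S=M^tM-kI$, while $\mu$ is bounded in probability. By the Marchenko--Pastur law and interlacing, with probability tending to one the left side of \eqref{eq: global} is at least
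$$(\sqrt n+\sqrt k)^2-k-o(n)=(1-o(1))\big(R+\|\rho\|_\infty+\|\kappa\|_\infty\big).$$
The limit $\gamma^{-1/2}$ of $R/\|\rho\|_\infty$ can be any positive number.

\section{The Schatten norms}

To prove Theorem~\ref{th: main2}, we count the singular values above each dyadic level. At a given level, the large singular values of the summands and the long rows and columns form a perturbation of controlled rank, and \eqref{eq: local} applies to what is left.

\begin{lemma}\label{l: schatten}
In the setting of Theorem~\ref{th: main}, with probability at least $1-n^{-1/3}$ we have, for all $2\leq p\leq\infty$,
$$\|\Pi(S-\E S)\Pi\|_{S_p}\leq C\Big(\Big(\sum_s\|A_s\|_{S_p}^p\Big)^{1/p}+\|\rho\|_p+\|\kappa\|_p\Big).$$
\end{lemma}
\begin{proof}
We may assume that $v=1$. Put $Y:=\Pi(S-\E S)\Pi$, and let $\tau\in[1,2\sqrt n]$ be a power of two. Using the singular value decomposition, write $A_s=A_s'+A_s''$, where $A_s''$ carries the singular values larger than $\tau$. Set
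\begin{gather*}
\widetilde A_s:=A_s'-\Diag(A_s'),\qquad\widetilde S:=\sum_s\sigma_s(\widetilde A_s),\qquad S'':=\sum_s\sigma_s(A_s''),\\
r_\tau:=\sum_s{\rm rank}\,A_s'',\qquad I_\tau:=\{i\leq n:\max(\rho_i,\kappa_i)>\tau\}.
\end{gather*}
Since the $A_s$ have zero diagonal, $S=\widetilde S+S''-\Diag(S'')$. Let $E_\tau$ be the space of vectors in $\one^\perp$ which vanish on $I_\tau$.

We have $\|\widetilde A_s\|\leq2\tau$, and the rows and columns of $\widetilde A_s$ are no longer than those of $A_s$. By \eqref{eq: local}, with probability at least $1-n^{-1/2}$ the compression of $\widetilde S-\E\widetilde S$ to $E_\tau$ has norm at most $C\tau$. With probability at least $1-n^{-1/3}$ this holds for all our values of $\tau$, and we work on that event.

Let $A_s''=\sum_j\lambda_jx_jy_j^t$ be the singular value decomposition. As $\lambda_j>\tau$,
$$|A_s''(i,i)|\leq\frac1\tau\sum_j\lambda_j^2|x_j(i)y_j(i)|\leq\frac1\tau\|\Row_i(A_s)\|_2\|\Col_i(A_s)\|_2.$$
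Hence $|S''(i,i)|\leq\rho_i\kappa_i/\tau\leq\tau$ for $i\notin I_\tau$. Further, $\sum_s\|A_s''\|_{S_1}\leq n/\tau$, so $\E(S-\widetilde S)=\mu''(J-I)$ with
$$|\mu''|\leq\sum_s\frac{|\la A_s''\one,\one\ra|+|{\rm tr}A_s''|}{n(n-1)}\leq\frac{n+1}{n(n-1)}\cdot\frac n\tau\leq2.$$

Thus the compression of $Y$ to $E_\tau$ is within distance $C_3\tau$ of the compression of $S''$, which has rank at most $r_\tau$. The codimension of $E_\tau$ in $\one^\perp$ is at most $|I_\tau|$. Consequently, $Y$ has at most $r_\tau+2|I_\tau|$ singular values larger than $C_3\tau$. This number is zero for the largest $\tau$, which is at least $\sqrt n$. For finite $p$, we deduce that
\begin{align*}
\|Y\|_{S_p}^p&\leq C_3^pn+\sum_\tau(2C_3\tau)^p\big(r_\tau+2|I_\tau|\big)\\
&\leq C_3^pn+4(2C_3)^p\Big(\sum_s\|A_s\|_{S_p}^p+\|\rho\|_p^p+\|\kappa\|_p^p\Big).
\end{align*}
Finally, $n\leq\|\rho\|_p^p$ because $\|\rho\|_2^2=n$ and $p\geq2$. The case $p=\infty$ is obtained in the limit.
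\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: main2}]
Let $\zeta_s$ be independent uniform signs, independent of everything else.

We begin with the lower bound. The diagonal of a symmetric matrix is majorized by its eigenvalues. Applying this to $SS^t$ and $S^tS$, we get $N_p(S)\leq4\|S\|_{S_p}$. The map $F\mapsto(\E_\zeta\,\zeta_sF)_{s\leq k}$ is a contraction from $L^2(S_p)$ to $\ell_p(S_p)$ for $p=2$ and $p=\infty$, and hence for all intermediate $p$ by complex interpolation. Together with parts (b) and (a) of Lemma~\ref{l: classical}, this gives
$$\E\Big(\sum_s\|X_s\|_{S_p}^p\Big)^{1/p}\leq C\,\E\Big\|\sum_s\zeta_sX_s\Big\|_{S_p}\leq2C\,\E\|S\|_{S_p}.$$

For the upper bound we may assume that $n$ is large, since $\|S\|_{S_p}\leq\|S\|_{HS}\leq\sqrt n\,N_p(S)$. Put $A_s:=X_s-\Diag(X_s)$. These matrices are independent, centered and jointly exchangeable, and $\|A_s\|_{S_p}\leq2\|X_s\|_{S_p}$. The difference $S-\Pi S\Pi=(JS+\Pi SJ)/n$ and the matrix $\Diag(S)$ both have $S_p$-norm at most $N_p(S)$. Let $\sigma_s$ be independent uniform permutations, independent of everything else. By Lemma~\ref{l: classical}(a),
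\begin{equation}\label{eq: reduction}
\E\|S\|_{S_p}\leq2\,\E N_p(S)+2\,\E\|Z\|_{S_p},\qquad Z:=\sum_s\zeta_s\Pi\sigma_s(A_s)\Pi.
\end{equation}

Condition on $(A_s)$, and denote the conditional expectation by $\E'$. Let $\rho,\kappa,v$ be associated with the matrices $\sigma_s(A_s)$. Put $a:=(\sum_s\|A_s\|_{S_p}^p)^{1/p}$, and let $\nu_s$ be the average off-diagonal entry of $A_s$. For each choice of signs, apply Lemma~\ref{l: schatten} to the matrices $\zeta_sA_s$. With conditional probability at least $1-n^{-1/3}$,
$$\|Z\|_{S_p}\leq C\big(a+\|\rho\|_p+\|\kappa\|_p\big)+n^{1/p}\Big|\sum_s\zeta_s\nu_s\Big|.$$
Here $\E'|\sum_s\zeta_s\nu_s|\leq(\sum_s\nu_s^2)^{1/2}\leq v$ and $n^{1/p}v\leq\|\rho\|_p$. The summands of $Z$ are conditionally independent and symmetric, and have $S_p$-norms at most $a$. Markov's inequality and Lemma~\ref{l: classical}(c) therefore give
\begin{equation}\label{eq: conditional}
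\E'\|Z\|_{S_p}\leq C\big(a+\E'\|\rho\|_p+\E'\|\kappa\|_p\big).
\end{equation}

It remains to average over $(A_s)$. The families $(\sigma_s(A_s))$ and $(A_s)$ have the same law, and Lemma~\ref{l: classical}(b) shows that for each $i$,
$$\Big(\sum_s\|\Row_i(A_s)\|_2^2\Big)^{1/2}\leq\Big(\sum_s\|\Row_i(X_s)\|_2^2\Big)^{1/2}\leq C\,\E_\zeta\Big\|\Row_i\Big(\sum_s\zeta_sX_s\Big)\Big\|_2.$$
By Minkowski's inequality and Lemma~\ref{l: classical}(a) for the norm $N_p$, we obtain $\E\|\rho\|_p\leq C\,\E N_p(S)$. The same bound holds for $\kappa$. Substituting these bounds into \eqref{eq: conditional} and \eqref{eq: reduction} gives $\E\|S\|_{S_p}\leq C\,Q_p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACDGM} B. Au, G. C\'ebron, A. Dahlqvist, F. Gabriel and C. Male, Large permutation invariant random matrices are asymptotically free over the diagonal, arXiv:1805.07045.

\bibitem{BC} C. Bordenave and B. Collins, Eigenvalues of random lifts and polynomials of random permutation matrices, Ann. of Math. 190 (2019), 811--875.

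\bibitem{BvH} T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, Geom. Funct. Anal. 34 (2024), 1734--1838.

\bibitem{CGTvH} C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, A new approach to strong convergence, arXiv:2405.16026.

\bibitem{Fang} Y. Fang, Dimension-free spectral norm bound for weighted Rademacher matrices, preprint (2026), as described in \cite{Meller}.

\bibitem{FO} U. Feige and E. Ofek, Spectral techniques applied to sparse random graphs, Random Structures Algorithms 27 (2005), 251--275.

\bibitem{Friedman} J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. 195 (2008), no.~910.

\bibitem{JPX} M. Junge, J. Parcet and Q. Xu, Rosenthal type inequalities for free chaos, Ann. Probab. 35 (2007), 1374--1437.

\bibitem{LvHY} R. Lata\l a, R. van Handel and P. Youssef, The dimension-free structure of nonhomogeneous random matrices, Invent. Math. 214 (2018), 1031--1080.

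\bibitem{LLV} C. M. Le, E. Levina and R. Vershynin, Concentration and regularization of random graphs, Random Structures Algorithms 51 (2017), 538--561.

\bibitem{LT} M. Ledoux and M. Talagrand, {\it Probability in Banach Spaces}, Springer, Berlin, 1991.

\bibitem{LR} T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, J. ACM 46 (1999), 787--832.

\bibitem{Meller} R. Meller, Two-sided estimates for the spectral norm of matrices with independent entries, arXiv:2612.28522.

\bibitem{MOP} S. Mohanty, R. O'Donnell and P. Paredes, Explicit near-Ramanujan graphs of every degree, Proc. 52nd ACM Symposium on Theory of Computing (2020), 510--523.

\bibitem{Seginer} Y. Seginer, The expected norm of random matrices, Combin. Probab. Comput. 9 (2000), 149--166.

\bibitem{TY1} K. Tikhomirov and P. Youssef, On the norm of a random jointly exchangeable matrix, J. Theoret. Probab. 32 (2019), 1990--2005.

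\bibitem{TY2} K. Tikhomirov and P. Youssef, The spectral gap of dense random regular graphs, Ann. Probab. 47 (2019), 362--419.

\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012), 389--434.

\bibitem{Tropp2} J. A. Tropp, Comparison theorems for the extreme eigenvalues of a random symmetric matrix, arXiv:2603.04365.

\bibitem{Voiculescu} D. Voiculescu, A strengthened asymptotic freeness result for random matrices with applications to free entropy, Internat. Math. Res. Notices (1998), no.~1, 41--63.

\end{thebibliography}

\end{document}
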